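# Three Exponents for Recovering Tree Structured Markov Random Fields with Large Support under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the support size $k$ governs the cost of learning a tree-structured Markov random field whose nodes are observed through $k$-ary symmetric channels. Katiyar, Basu, Shah and Caramanis showed that the tree can be recovered up to its leaf clusters when the error probabilities are unknown, and often exactly when $k\ge3$. Their sample bound grows faster than exponentially in $k$. For uniform marginals and edges of constant strength, we show that the optimal orders are $k^{1/2}$ when the noise is known, $k^{2/3}$ for recovery up to leaf clusters when it is unknown, and $k^{3/4}$ for resolving the leaf clusters. The lower bounds hold for arbitrarily small bounds on the noise. A polynomial time algorithm matches them jointly in the support size, the number of nodes and the failure probability. Without symmetry of the noise, no exponent below 1 holds for all well-conditioned models.

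## 1 Introduction

A tree-structured Markov random field (MRF) is determined by the joint distributions along its edges, and its tree can be learned from clean samples by a spanning tree computation [8]. Noise of unknown and unequal strength makes the problem harder, because a noisy neighbor can look less relevant than a clean distant node.

Katiyar, Basu, Shah and Caramanis [10] studied this problem for $k$-ary symmetric noise and found two levels of recovery. The tree is always determined up to exchanges of leaves with their parents. When $k\ge3$, a matrix quadratic equation can often rule out these exchanges as well.

A larger support thus helps identifiability, but its statistical price was left open. For uniform marginals and edges of constant strength, the upper bound of [10] is $k^{\Theta(k)}\log n$, while their lower bound constructions give order $(\log n)/k$.

We close this gap. For $n$ nodes and failure probability $\delta$, put

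$$L=\log(n/\delta),\qquad N_m=k^{1-1/m}L^{1/m}+L .$$

| Noise | Goal | Optimal number of samples |
|---|---|---|
| absent or known | the tree | $\Theta(N_2)=\Theta(k^{1/2}L^{1/2}+L)$ |
| unknown, symmetric | the tree up to leaf clusters | $\Theta(N_3)=\Theta(k^{2/3}L^{1/3}+L)$ |
| unknown, symmetric | also resolve the leaf clusters | $\Theta(N_4)=\Theta(k^{3/4}L^{1/4}+L)$ |

Not knowing the noise costs a power of $k$, and resolving the leaf clusters costs a further power. Even so, when $L\ll k$ the tree can be found before most symbols have appeared at any given node.

The paper makes three contributions.

1. **Indistinguishable models.** We construct a path and a fork in which two samples collide in exactly the same way, and an identifiable leaf that three samples cannot tell from its parent. A general lemma extends such identities to large samples (Section 4).
2. **Algorithm.** We replace determinants and matrix inverses by cycles of two, three and four colliding samples. Cycles of lengths two and three already give the tree up to leaf clusters (Section 5).
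3. **Sample complexity.** We prove all the bounds in the table. For general noise channels we prove a lower bound $\Omega(N_m)$ for every $m$ (Section 6).

## 2 Related Work

Three lines of work are relevant.

**Trees from noisy samples.** Recovery up to leaf clusters was established for Gaussian models in [11], for Ising models in [12], and for general supports in [6, 10]. Finite sample bounds for binary variables appear in [17, 21]. The closest work is [10], from which we take the model, the two recovery targets and the quadratic test.

**Dependence on the support size.** Analyses of Chow–Liu [3] and of latent tree methods [2, 7] estimate entire $k\times k$ matrices. Empirical joint PMF matrices are singular with fewer than $k$ samples, so methods that invert them or take their determinants cannot reach our rates. Testing conditional independence on $[k]^3$ in total variation, with no assumption on the strength of dependence, takes $\Theta(k^{7/4})$ samples [5].

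**Collisions and moment matching.** Collision counting in distribution testing goes back to [9], and traces are estimated by counting cycles in [13, 14]. Lower bounds by random relabeling and moment matching are developed in [19, 22], and [5] matches three moments to hide conditional dependence. We use all of these ideas. Our samples can collide in several coordinates, which destroys the independence across symbols that Poissonization provides in one dimension. We replace it by a cluster expansion, using standard tools from statistical mechanics [18, 20].

## 3 Problem Setup

Let $X_1,\dots,X_n$, with $n\ge3$, take values in $[k]$ and be Markov on a tree $T^*$. Let $O$ be the all-ones matrix and put

$$S_\alpha=\alpha I+(1-\alpha)O/k,\qquad J=I-O/k .$$

We observe $N$ independent copies of $(X_1',\dots,X_n')$, where $X_i'$ is the output of the channel $S_{1-q_i}$ on input $X_i$. The channels act independently.

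**Matrix notation.** Let $P_{i,j}$ be the joint PMF matrix of $(X_i,X_j)$, and put $R_{i,j}=kP_{i,j}-O/k$. Primes denote the same quantities for the noisy variables. With uniform marginals, $R_{i,j}$ is a contraction of the $(k-1)$-dimensional space $\mathbf 1^\perp$, on which $J$ is the identity. Its singular values always refer to this space. Write

$$\overline{\operatorname{tr}}=\frac{\operatorname{tr}}{k-1},\qquad \|A\|^2=\overline{\operatorname{tr}}(AA^T),\qquad W_{i,j}=\|R_{i,j}\|^2,\qquad \Delta_{i,j,l}=\overline{\operatorname{tr}}(R_{i,j}R_{j,l}R_{l,i}).$$

Both $W$ and $\Delta$ are symmetric in their indices.

**Assumption 1.** Every $X_i$ is uniform on $[k]$.

**Assumption 2.** On each edge, the singular values of $R_{i,j}$ have geometric mean at least $\rho_{\min}>0$ and quadratic mean at most $\rho_{\max}<1$.

**Assumption 3.** For all $i$, $q_i\le q_{\max}<1$.

Put $t_i=(1-q_i)^2$ and $t_*=(1-q_{\max})^2$. For distinct nodes,

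$$R'_{i,j}=\sqrt{t_it_j}\,R_{i,j},\qquad R_{i,l}=R_{i,j}R_{j,l}\ \text{ if $j$ separates $i$ from $l$ in $T^*$.}\tag{1}$$

These assumptions cover the symmetric models of [10] and their small perturbations. In the notation of that paper, $p_{\min}=1/k$ and $d_{\max}=(k-1)\log(1/\rho_{\min})$.

The bound on the quadratic mean strengthens their lower bound on edge distances, and some such strengthening is necessary. Suppose every edge copies $k-2$ symbols and acts on the other two as a binary symmetric channel with correlation $e^{-k}$. Every edge then has distance $k$. Yet the joint law is within $ne^{-k}$ in total variation of a law that does not depend on the tree.

**Definition 1** ([10]). A *leaf cluster* consists of a node adjacent to a leaf, called the parent, and all leaves adjacent to it. The class $\mathcal T_{T^*}$ consists of the trees obtained by exchanging each parent with at most one of its leaves. For a leaf $x$ with parent $p$, put

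$$g_x=\min_{s\in[t_*,1]}\|t_xR_{x,p}R_{p,x}-sJ\|^2 .$$

The subclass $\mathcal T^{sub}_{T^*}$ allows only exchanges with leaves that have $g_x=0$.

Under Assumption 1, the quadratic of [10] at trial error probability $q$ equals $\frac1k\big(t_xR_{x,p}R_{p,x}-(1-q)^2J\big)$. So $g_x=0$ says exactly that it has an admissible root. If every leaf has $g_x>0$, then $\mathcal T^{sub}_{T^*}=\{T^*\}$.

For recovering $\mathcal T^{sub}_{T^*}$ we also use their gap condition on leaves, with $t_0=\tau\sqrt{k-1}/k$.

**Assumption 4.** Every leaf has $g_x=0$ or $g_x\ge\tau^2$, where $\tau\in(0,1)$.

Constants may depend on $\rho_{\min},\rho_{\max},q_{\max}$ and $\tau$, but never on $k$, $n$ or $\delta$.

## 4 Indistinguishability Results

Relabeling the support of each node by a permutation preserves all four assumptions. If the permutations are independent and uniformly random, the data reveal only which samples agree at which nodes. We first bound the information in these agreements and then construct the hard models.

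### 4.1 Collision patterns

The *pattern* of $N$ samples records, for each coordinate, the partition of $[N]$ by equality in that coordinate. Two samples *collide* if they agree in some coordinate. The *components* of a pattern are the connected components of its collision graph. We write $P_N$ for the law of the pattern of $N$ samples from $P$.

**Definition 2.** Consider two noisy tree models with uniform marginals on the same set of at most four nodes, including a noise-free node $0$. Let $P$ and $Q$ be their observed laws. The pair is *$m$-matched* with parameter $\gamma>0$ if:

- (a) $P_{m-1}=Q_{m-1}$;
- (b) $P$ and $Q$ are invariant under a group of permutations of $[k]$, acting on all coordinates at once, whose orbits on $[k]$ have size at least $\gamma k$;
- (c) $P$ and $Q$ give mass at least $\gamma/k$ to every constant vector.

**Lemma 1.** *For $m\ge2$ and $\gamma>0$ there are $C$ and $k_0$ such that, for $k\ge k_0$, every $m$-matched pair and every $N$ satisfy*

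$$\omega_N:=\sum_\sigma\min\{P_N(\sigma),Q_N(\sigma)\}\ \ge\ \exp\Big(-C\big(1+\min\{N,\,N^m/k^{m-1}\}\big)\Big).$$

*Proof idea.* Components with fewer than $m$ samples have equal weights under the two models. What can differ is the probability that distinct components avoid one another. In its cluster expansion, all terms involving fewer than $m$ samples agree. The proof is in Appendix A.

### 4.2 Examples

**Lemma 2.** *For every $q_{\max}\in(0,1)$ there are $\rho_{\min},\rho_{\max},\tau,\gamma\in(0,1)$ such that, for all large $k$, the following pairs exist with parameter $\gamma$ and satisfy Assumptions 1–3:*

1. *a noise-free 2-matched pair on the path $0-1-2$ and the fork $1-0-2$;*
2. *a 3-matched pair on the same two trees;*
3. *a 4-matched pair on the paths $0-1-2$ and $0-2-1$, in which the last node $x$ of each path is noise-free and has $g_x\ge\tau^2$.*

*Proof idea.* A symmetric channel has one large entry per row and treats all rows alike. Splitting the large entry lowers the third power sum of the entries relative to the second. Treating rows unequally raises it. We tune the two effects to cancel, and obtain a channel that is far from symmetric but looks symmetric to three samples. The same family of channels gives part 2. The proof is in Appendix B.

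Without symmetry of the noise, any number of samples can be matched. By *general noise* we mean that each $S_{1-q_i}$ is replaced by an unknown doubly stochastic channel with all singular values at least $\rho_{\min}$.

**Lemma 3.** *For every $m\ge2$ there are $\rho_{\min},\rho_{\max},\gamma\in(0,1)$ and an integer $K_m$ with the following property. For every multiple $k$ of $K_m$, there is an $m$-matched pair with general noise, satisfying Assumptions 1 and 2, on the path $0-1-2-3$ and the star centered at $1$.*

The proof is in Appendix C.

## 5 Algorithm

**Key idea.** The trace of a product of $m$ pairwise matrices around a closed walk is proportional to the probability that $m$ samples collide in a cycle. Such cycles begin to appear at $k^{1-1/m}$ samples.

**Lemma 4.** *Fix $m\ge2$ and $\epsilon\in(0,1)$. Let $i_1,\dots,i_m$ be nodes, with cyclically consecutive ones distinct, and let $\ell\ge3$. Under Assumption 1, $\overline{\operatorname{tr}}(R'_{i_1,i_2}\cdots R'_{i_m,i_1})$ can be estimated within $\epsilon$, with failure probability at most $e^{-\ell}$, in polynomial time from $O(k^{1-1/m}\ell^{1/m}+\ell)$ samples.*

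**Finding the tree up to leaf clusters.** If $j$ separates $i$ from $l$, then (1) gives

$$\Delta'_{i,j,l}=t_jW'_{i,l}.\tag{2}$$

This identity can also hold by accident, and verifying the full matrix identity behind it would use cycles of length four. Algorithm 1 avoids that verification. It extracts $t_j$ at every internal node, and then removes the leaves that could mislead a spanning tree.

Define

$$\psi(x)=x\rho_{\min}^{2/x},\qquad w_0=\tfrac12t_*^2\rho_{\min}^2,\qquad w_1=\tfrac12t_*^2\psi(w_0/2),\qquad \eta=6\epsilon/w_1 .$$

> **Algorithm 1.** The input consists of estimates $\hat W,\hat\Delta$ of $W',\Delta'$, symmetric in their indices.
>
> 1. *Noise levels.* For each $j$, form a graph $H_j$ on $\{i\ne j:\hat W_{i,j}\ge w_0\}$. Join $i$ and $l$ if $\hat W_{i,l}\ge w_1$, with weight $\hat\Delta_{i,j,l}/\hat W_{i,l}$. Find the least $s$ for which the edges of weight at most $s$ connect $H_j$, and clip it to $[t_*,1]$ to obtain $s_j$. If $H_j$ is disconnected or has fewer than two vertices, set $s_j=1$. Put $V_{i,j}=\hat W_{i,j}/(s_is_j)$.
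> 2. *Pruning.* For distinct $j,p$, say that $p$ *screens* $j$ if $|\hat\Delta_{j,p,l}-s_p\hat W_{j,l}|\le\eta$ for all $l\ne j,p$. Call them *twins* if $|V_{j,l}-V_{p,l}|\le2\eta/t_*^3$ for all $l\ne j,p$. Start with all nodes active. While there are active non-twins $j,p$ with $p$ screening $j$, choose such a pair with the largest $V_{j,p}$ and deactivate $j$.
> 3. *Assembly.* Choose one representative from each component of the twin graph on the active nodes. Connect the representatives by a maximum spanning tree for $V$. Attach every other node $l$ to the representative $x$ with the largest $V_{x,l}$.

**Lemma 5.** *Under Assumptions 1–3, if $\epsilon$ is a small enough constant and all estimates are accurate within $\epsilon$, then Algorithm 1 returns a tree in $\mathcal T_{T^*}$.*

Given the estimates, the algorithm takes $O(n^3)$ operations.

**Resolving the leaf clusters.** We use the quadratic test of [10] with its matrix inverse cleared. For a node $x$ in a leaf cluster $\mathcal C$, put

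$$\mathcal E_x=\max_{y\in\mathcal C\setminus\{x\}}\ \max_{z\ne x,y}\ \min_{s\in[t_*,1]}\|R'_{y,x}R'_{x,z}-sR'_{y,z}\|^2 .$$

The squared norm equals

$$\overline{\operatorname{tr}}(R'_{y,x}R'_{x,z}R'_{z,x}R'_{x,y})-2s\Delta'_{y,x,z}+s^2W'_{y,z},\tag{3}$$

so cycles of length at most four suffice to estimate it.

**Lemma 6.** *Under Assumptions 1–4, $\mathcal E_x=0$ if $x$ is the parent or a leaf with $g_x=0$. Otherwise $\mathcal E_x\ge t_*^2\psi(\tau^2)$.*

Lemmas 4–6 are proved in Appendix D.

## 6 Sample Complexity Results

Throughout, $0<\delta\le1/4$. We number the tasks by their cycle lengths.

- **Task 2.** Under Assumptions 1–3, with the $q_i$ known, output $T^*$.
- **Task 3.** Under Assumptions 1–3, with the $q_i$ unknown, output $\mathcal T_{T^*}$.
- **Task 4.** Under Assumptions 1–4, with the $q_i$ unknown, output $\mathcal T^{sub}_{T^*}$.

**Theorem 1 (Upper bound).** *Fix any values of the constants in the assumptions. For $m\in\{2,3,4\}$, $k\ge2$ and $n\ge3$, Task $m$ can be solved with probability at least $1-\delta$, in polynomial time, from $O(N_m)$ samples.*

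**Theorem 2 (Lower bound).** *For every $q_{\max}\in(0,1)$ there are $\rho_{\min},\rho_{\max},\tau\in(0,1)$ and $c,n_0>0$ such that the following holds for $m\in\{2,3,4\}$ and all $k,n\ge n_0$. Any algorithm that solves Task $m$ with probability at least $1-\delta$ on every admissible model needs $N\ge cN_m$ samples.*

*For $m=2$, this holds even if there is no noise and only $\mathcal T_{T^*}$ is requested. For $m=4$, it holds even if $\mathcal T_{T^*}$ is given and $\mathcal T^{sub}_{T^*}=\{T^*\}$ is promised.*

The lower bounds persist for smaller $\rho_{\min}$ and $\tau$ and for larger $\rho_{\max}$. Some dependence of these constants on $q_{\max}$ is unavoidable. If the edge bounds are fixed and $q_{\max}$ is small enough, the algorithm for Task 2 can simply ignore the noise.

**Theorem 3 (General noise).** *For every $m\ge2$ there are $\rho_{\min},\rho_{\max}\in(0,1)$ and $c,n_0>0$ such that, under Assumptions 1 and 2 and general noise, recovering $\mathcal T_{T^*}$ with probability at least $1-\delta$ needs $N\ge cN_m$ samples. This holds for all $n\ge n_0$ and all multiples $k\ge n_0$ of $K_m$.*

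The class $\mathcal T_{T^*}$ is identifiable under such noise [6, 10]. Theorem 3 shows that symmetry, although unnecessary for identifying this class, changes the exponent of learning it. The proofs are in Appendices E and F.

**Comparison with [10].** The second bound in Theorem 5 of the arXiv version of [10] is printed as $\Omega(k\log n/t_0^2)$. In our regime this would be $\Omega(k^2\log n)$, contradicting Theorem 1. The discrepancy comes from a dropped factor. In their notation, the proof minimizes

$$k^{-3}\big[((k-1)\gamma+2ke)^2+2(\gamma+ke)^2+(k-3)\gamma^2\big]$$

over $\gamma$. The minimum is $2(k-3)e^2/(k(k-1))$, whereas the printed value is $k^3$ times larger. With the factor restored, both of their lower bounds have order $(\log n)/k$ here.

We do not optimize the dependence on the constants in the assumptions, and we do not treat non-uniform marginals.

## Appendix A. Proof of Lemma 1

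Constants in this appendix depend only on $m$ and $\gamma$. Put $z=N/k$ and $\mu=kz^m=N^m/k^{m-1}$, and let $c>0$ be a sufficiently small constant.

Condition (c) gives $\omega_N\ge\gamma^N$. If $z>c$, then $N\le c^{1-m}\mu$ and we are done. Assume therefore that $z\le c$. Since $\omega_N$ is nonincreasing in $N$, we may increase $N$ to $\lceil k^{1-1/m}\rceil$ if it is smaller. For large $k$ this keeps $z\le c$. It then suffices to show that $\omega_N\ge e^{-C\mu}$ when $\mu\ge1$.

**Good patterns.** A sample collides with any fixed vector with probability at most $4/k$. By a union bound over spanning trees, $s$ given samples have a connected collision graph with probability at most

$$p_s=s^{s-2}(4/k)^{s-1}.$$

We use the local lemma [1, Lemma 5.1.1] in the following form. Suppose each of $M$ events is independent of all but $D$ of the others and has probability at most $x(1-x)^D$. Then none occurs with probability at least $(1-x)^M$.

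Apply it to the events that a given $m$-set of samples is connected, with $x=2p_m$ and $D=mN^{m-1}$. The hypothesis holds because $xD\le1/2$ for small $c$. So all components have fewer than $m$ samples with probability at least $e^{-4p_mN^m}=e^{-C_1\mu}$.

Let $n_s$ be the number of components of size $s$. Disjoint sets of samples are independent, so for $2\le s<m$,

$$\Pr(n_s\ge j)\le (N^sp_s)^j/j!\le(eN^sp_s/j)^j .$$

Here $N^sp_s=O(kz^s)$ and $kz^s\ge\mu$. Hence $\Pr(n_s>C_2kz^s)\le e^{-C_2\mu}$ for every large constant $C_2$. Also $n_1\le kz$.

Call a pattern *good* if all its components have fewer than $m$ samples and $n_s\le C_2kz^s$ for all $s<m$. For $C_2$ large enough, independently of $c$,

$$P_N(\text{good})\ge\tfrac12e^{-C_1\mu}.\tag{4}$$

**Expanding the likelihood.** Fix a good pattern $\sigma$ with $P_N(\sigma)>0$ and components $K_1,\dots,K_r$. Condition each group of samples $K_a$ on having its prescribed internal pattern. Let $I_{ab}$ indicate a collision between groups $a$ and $b$. Then

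$$P_N(\sigma)=Z_P\prod_aP_{|K_a|}(\sigma|_{K_a}),\qquad Z_P=\mathbb E\prod_{a<b}(1-I_{ab}),$$

and likewise for $Q$. By (a), the products over components are equal and positive. It remains to compare $Z_P$ with $Z_Q$.

The conditioned groups are independent, and each remains invariant under the permutations in (b). So each of their entries takes any given value with probability at most $1/(\gamma k)$. A group therefore collides with any fixed realization of another with probability at most $\chi/k$, where $\chi=4m^2/\gamma$.

For $A\subseteq[r]$ with $|A|\ge2$, define

$$\zeta_P(A)=\mathbb E\sum_{F}\ \prod_{ab\in F}(-I_{ab}),$$

where $F$ ranges over the connected graphs with vertex set $A$. Expanding $Z_P$ and using independence shows that it is the sum of $\prod_{A\in\mathcal F}\zeta_P(A)$ over all families $\mathcal F$ of disjoint such sets.

Penrose's inequality [18] states that, for any graph, $|\sum_F(-1)^{|E(F)|}|$ is at most its number of spanning trees, where $F$ ranges over its connected spanning subgraphs. Applied to the graph with edge indicators $I_{ab}$, it gives

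$$|\zeta_P(A)|,\ |\zeta_Q(A)|\le j^{j-2}(\chi/k)^{j-1},\qquad j=|A|.\tag{5}$$

Moreover, by (a), $\zeta_P(A)=\zeta_Q(A)$ whenever the groups in $A$ contain fewer than $m$ samples in total.

**Interpolation.** For $t\in[0,1]$, put $\zeta_t=(1-t)\zeta_P+t\zeta_Q$, which also satisfies (5). Let $Z_t(U)$ be the corresponding sum over families of disjoint subsets of $U\subseteq[r]$, so that $Z_t(\emptyset)=1$. We claim that

$$Z_t(U)\ge\tfrac12Z_t(U\setminus\{a\})>0\qquad(a\in U).\tag{6}$$

Indeed,

$$Z_t(U)=Z_t(U\setminus\{a\})+\sum_{a\in A\subseteq U}\zeta_t(A)Z_t(U\setminus A).$$

By induction on $|U|$, we have $0<Z_t(U\setminus A)\le2^{|A|-1}Z_t(U\setminus\{a\})$. For small $c$,

$$\sum_{A\ni a}2^{|A|-1}|\zeta_t(A)|\le\sum_{j\ge2}\frac{j^{j-2}}{(j-1)!}(2\chi z)^{j-1}\le\sum_{j\ge2}e^j(2\chi z)^{j-1}\le\frac12 .$$

This proves (6). Differentiating $Z_t([r])$ and using (6) gives

$$\Big|\frac{d}{dt}\log Z_t([r])\Big|\le\sum_A2^{|A|}\,|\zeta_P(A)-\zeta_Q(A)| .$$

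Since $\sigma$ is good, the number of sets of $j$ components that contain at least $m$ samples is at most

$$\frac1{j!}\sum_{s_1+\dots+s_j\ge m}n_{s_1}\cdots n_{s_j}\le\frac{(mC_2k)^j}{j!}\,z^{\max(j,m)} .$$

Combining this with (5), we get, for small $c$,

$$|\log(Z_P/Z_Q)|\le\frac{2k}{\chi}\sum_{j\ge2}(2e\chi mC_2)^jz^{\max(j,m)}\le C_3\mu .$$

So $Q_N(\sigma)\ge e^{-C_3\mu}P_N(\sigma)$ for every good $\sigma$. Together with (4), this proves the lemma. ∎

## Appendix B. Proof of Lemma 2

For part 1, use $S_{1/2}$ on every edge. Condition (a) is vacuous, (b) holds for the full permutation group, and (c) holds for $\gamma\le1/4$.

### B.1 A family of channels

Put $h=q_{\max}/2$ and $\lambda=1-h$. Let $\Pi_4$ be the $4\times4$ matrix with all entries $1/4$. Let $\Pi_2$ be the $4\times4$ block diagonal matrix with two $2\times2$ blocks whose entries are all $1/2$. For $u\in[0,1]$ and $v\in[0,1/2]$, set

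$$D=vI+(1-v)\big((1-u)\Pi_2+u\Pi_4\big).$$

Let $A$ be the $k\times k$ block diagonal matrix with $\lfloor hk/4\rfloor$ copies of $D$ and the identity on the remaining symbols. Define

$$B=\lambda A+(1-\lambda)O/k,\qquad R=B-O/k,\qquad G=R^2 .$$

The matrix $B$ is doubly stochastic and $B=B^T$. The eigenvalues of $D$ are $1$, $v+(1-v)(1-u)$, $v$ and $v$. So the eigenvalues of $R$ on $\mathbf 1^\perp$ lie in $[\lambda v,\lambda]$. For large $k$, at least a fraction $\lambda$ of them equal $\lambda$, and at least a fraction $h/3$ equal $\lambda v$. Hence there is $\tau\in(0,1)$, depending only on $h$, such that

$$\overline{\operatorname{tr}}\,G\ge\lambda^3\ge t_*,\qquad \|G-sJ\|^2\ge\tau^2\quad\text{for all real }s.\tag{7}$$

We need a root in $u$ of each of the continuous functions

$$F_3(u)=\frac{k\sum_aG_{aa}^2-\operatorname{tr}G^2}{(k-1)(k-2)}-\overline{\operatorname{tr}}\,G\,\big(\overline{\operatorname{tr}}\,G^2\big)^{1/2},$$

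$$F_4(u)=\frac{k\sum_{a,b}R_{ab}^3}{(k-1)(k-2)}-\big(\overline{\operatorname{tr}}\,G\big)^{3/2},$$

where the subscripts $a,b$ denote matrix entries.

At $v=0$, the matrix $A$ is a projection whose nontrivial blocks have size $r=2$ when $u=0$ and size $r=4$ when $u=1$. As $k\to\infty$, both $F_3/\lambda^4$ and $F_4/\lambda^3$ then tend to

$$f_r(h)=1-h+h/r^2-(1-h+h/r)^{3/2}.$$

Bernoulli's inequality gives $f_2(h)=1-3h/4-(1-h/2)^{3/2}<0$. The function $f_4$ is concave, with $f_4(0)=0$ and $f_4(1/2)=17/32-(5/8)^{3/2}>0$. So $f_4(h)>0$.

The limits as $k\to\infty$ are continuous in $v$, so we can fix $v>0$ for which these signs persist. For all large $k$, each of $F_3$ and $F_4$ then has a root in $(0,1)$.

### B.2 The 3-matched pair

Choose $u$ with $F_3(u)=0$. The fork is noise-free and has $B$ on both edges. The path has $S_\alpha$ on the edge $01$, $S_\beta$ on the edge $12$, and noise $q_1=1-\beta$ at node 1 only. Here $\alpha,\beta>0$ are defined by

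$$\beta^4=\overline{\operatorname{tr}}\,G^2,\qquad \alpha^2\beta^2=\overline{\operatorname{tr}}\,G .$$

By (7) and Cauchy–Schwarz, $t_*\le\beta^2\le\lambda^2$ and $\alpha^2\ge t_*$. Taking $s=\overline{\operatorname{tr}}\,G$ in (7) gives $\alpha^4\le1-\tau^2$. So Assumptions 1–3 hold with constants independent of $k$.

For a set $U$ of coordinates, let $c_U$ be $k^{|U|}$ times the probability that two samples agree on $U$. By inclusion–exclusion, these numbers determine the law of the pattern. They equal 1 for $|U|\le1$, and otherwise they are as follows.

| | fork | path |
|---|---|---|
| $c_{01}=c_{02}$ | $1+\operatorname{tr}G$ | $1+(k-1)\alpha^2\beta^2$ |
| $c_{12}$ | $1+\operatorname{tr}G^2$ | $1+(k-1)\beta^4$ |
| $c_{012}$ | $1+2\operatorname{tr}G+k\sum_aG_{aa}^2$ | $1+(k-1)(2\alpha^2\beta^2+\beta^4)+(k-1)(k-2)\alpha^2\beta^4$ |

For the fork, use $\sum_bB_{ab}^2=G_{aa}+1/k$. For the path, use Parseval's identity on $\mathbb Z_k^3$. The Fourier coefficient at $(\xi_0,\xi_1,\xi_2)$ vanishes unless $\xi_0+\xi_1+\xi_2=0$. In that case it is the product of the entries of $(\alpha,\beta,\beta)$ at the nonzero coordinates.

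The first two rows agree by the choice of $\alpha$ and $\beta$. The third agrees because $F_3(u)=0$. This proves (a).

### B.3 The 4-matched pair

Choose $u$ with $F_4(u)=0$, and put $\theta=(\overline{\operatorname{tr}}\,G)^{1/2}$. In each path, use $S_{1/2}$ on the first edge, $B$ on the second, and noise $1-\theta$ at the middle node only. By (7), this noise is admissible and the last node has $g_x\ge\tau^2$.

We have $\sum J_{ab}^2=k-1$ and $\sum J_{ab}^3=(k-1)(k-2)/k$. So the entries of $R$ and $\theta J$ have the same first three power sums. The same then holds for $B$ and $S_\theta$.

Let $H$ be uniform, and let $Y$ be its image under a doubly stochastic channel $M$. Consider the probability that prescribed equalities hold among three samples of $(H,Y)$. It is a sum, over labelings of a bipartite multigraph with three edges, of products of entries of $M/k$. Summing over a vertex of degree one removes its edge and contributes $1/k$. After all such removals, the remaining edge set is empty, a double edge or a triple edge. The probability therefore depends on $M$ only through $\sum M_{ab}^2$ and $\sum M_{ab}^3$. By inclusion–exclusion, the three-sample pattern of $(H,Y)$ has the same law for $M=B$ and $M=S_\theta$.

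Now let $H$ be the clean middle node. The two observed laws arise from $H$ through the independent channels $(S_{1/2},S_\theta,B)$ and $(S_{1/2},B,S_\theta)$. The law of the output pattern of a symmetric channel depends only on its input pattern. So we may replace $B$ by $S_\theta$ in both triples without changing either pattern law. This proves (a).

Finally, consider conditions (b) and (c) for both pairs. The permutations that commute with $A$ preserve all the channels. They act transitively on the symbols in the copies of $D$, and on the remaining symbols. This gives (b) for $\gamma\le h/2$. All the channels have diagonal entries bounded below by a constant, which gives (c). ∎

## Appendix C. Proof of Lemma 3

Let $\mathcal D$ be the set of distributions on $[K]^4$, for any $K$, with rational probabilities and uniform marginals. For a connected pattern $\sigma$ on $s<m$ samples, put

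$$\Phi_\sigma(P)=K^{s-1}\Pr(\text{all equalities in $\sigma$ hold}).$$

The vector $\Phi(P)$ has three properties.

1. Together with $K$, it determines the law of the pattern of $m-1$ samples. This follows by independence across components and inclusion–exclusion.
2. Form a *direct sum* by placing distributions on disjoint alphabets and mixing them in proportion to the alphabet sizes. Its vector is the correspondingly weighted average, since connected samples lie in a single summand.
3. On product alphabets, $\Phi_\sigma(P\otimes Q)=\Phi_\sigma(P)\Phi_\sigma(Q)$.

Choose $P^0,\dots,P^d\in\mathcal D$ whose vectors form an affine basis of the affine hull of $\Phi(\mathcal D)$. By property 2, we may assume that they share one alphabet size $K$. Choose $K'\ge2$ so that all their probabilities are multiples of $1/K'$, and let $U$ be the uniform law on $[K']^4$. All entries of $\Phi(U)$ are positive. By property 3, the vectors $\Phi(P^i\otimes U)$ are therefore again an affine basis.

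**A degenerate representation on both trees.** Fix $i$, and let $\xi$ be uniform on $[KK']$. There are functions $f_0,\dots,f_3$ such that $(f_a(\xi))_a$ has law $P^i$. Put $Y_a=(f_a(\xi),U_a)$, with independent uniform $U_a\in[K']$. Then $Y$ has law $P^i\otimes U$, and each channel from $\xi$ to $Y_a$ is doubly stochastic.

Take $X_0=Y_0$, $X_1=X_2=X_3=\xi$ and $X'_a=Y_a$. This represents $P^i\otimes U$ as a noisy model on the path, and also as one on the star.

**Removing the degeneracy.** In both representations, replace each edge matrix and each noise matrix $M$ at nodes $1,2,3$ by

$$(1-2\varepsilon)M+\varepsilon I+\varepsilon O/(KK').$$

For $0<\varepsilon<1/2$, these matrices are positive, and their singular values on $\mathbf 1^\perp$ are at most $1-\varepsilon$. They are invertible for all but finitely many $\varepsilon$, since they are invertible at $\varepsilon=1/2$. For a rational $\varepsilon$ outside this finite set, call the resulting observed laws $P^i_{\rm path},P^i_{\rm star}\in\mathcal D$.

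As $\varepsilon\to0$, both families of vectors converge to the same affine basis. For small $\varepsilon$, the barycenter of the $\Phi(P^i_{\rm path})$ is therefore a convex combination of the $\Phi(P^i_{\rm star})$. The weights are rational, being the unique solution of a rational linear system.

A direct sum of models on a tree is a model on that tree with block diagonal matrices. By property 2, we obtain a path model and a star model with equal vectors $\Phi$ on a common alphabet of some size $K_m$. Take the direct sum of $k/K_m$ copies of each.

Property 1 gives (a), permuting the copies gives (b), and positivity within blocks gives (c). All singular values belong to a fixed finite set of positive numbers, and on each edge at most half of them equal 1. This gives Assumption 2 and the required bound on the noise channels. ∎

## Appendix D. Algorithm Details

### D.1 Proof of Lemma 4

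Take $m$ groups of $b\le k$ samples. From each sample in group $a$, keep the pair $(X'_{i_a},X'_{i_{a+1}})$, with indices modulo $m$. A *cycle* is a choice of one pair from each group such that the second entry of each pair equals the first entry of the next. The expected number of cycles is $\Lambda\phi$, where

$$\Lambda=\frac{b^m}{k^{m-1}},\qquad \phi=\frac1k\operatorname{tr}\prod_a\big(kP'_{i_a,i_{a+1}}\big)\in[0,1].$$

The desired trace is $(k\phi-1)/(k-1)$, so it suffices to estimate $\phi$ within $\epsilon/2$.

Overlapping cycles give the raw count a heavy tail. We instead compute the fractional packing number $\nu$. This is the largest total of nonnegative weights on cycles such that each sample carries weight at most 1. It is the value of a linear program of polynomial size.

**Bias.** The value $\nu$ is at most the number of cycles, and at least the number of cycles that share no sample with another cycle. Condition on the samples of a given cycle. Another tuple that meets it and uses $j$ new samples is a cycle with probability at most $k^{-j}$. To see this, start at a shared sample and expose the new samples in cyclic order: each must have a prescribed first entry.

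The expected number of other cycles meeting the given one is thus at most $\sum_{j\ge1}\binom mj(b/k)^j\le2^mb/k$. Hence

$$\Lambda\phi\,(1-2^mb/k)\le\mathbb E\nu\le\Lambda\phi .$$

**Concentration.** Let $\nu_i$ be the packing number with sample $i$ removed. Deleting the cycles through $i$ from an optimal packing shows that

$$0\le\nu-\nu_i\le1,\qquad \sum_i(\nu-\nu_i)\le m\nu .$$

For any nonnegative function of independent variables with these two properties, the self-bounding inequality [4, 15] gives

$$\Pr(|\nu-\mathbb E\nu|\ge t)\le2\exp\Big(-\frac{t^2}{2m(\mathbb E\nu+t)}\Big).$$

If $b\le\epsilon k/2^{m+2}$, it follows that $|\nu/\Lambda-\phi|\le\epsilon/2$ except with probability $2e^{-\epsilon^2\Lambda/(64m)}$.

For suitable constants $C$ and $c$, the choice $b=\lceil Ck^{1-1/m}\ell^{1/m}\rceil$ now proves the lemma when $\ell\le ck$.

If $\ell>ck\ge3$, take the median of $r=\lceil4\ell/(ck)\rceil$ independent runs, each with failure probability at most $e^{-ck}$. This uses $O(\ell)$ samples and fails with probability at most $2^re^{-ckr/2}\le e^{-\ell}$.

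If $ck<3$, then $k$ is bounded. Empirical PMFs from $O(\ell)$ samples then suffice, by Hoeffding's inequality. ∎

### D.2 Inequalities along paths

The function $\psi$ is increasing on $[0,1]$, with $\psi(0)=0$. Put $\kappa=\psi(1-\rho_{\max}^2)>0$. By Assumption 2, every edge has $\rho_{\min}^2\le W_{i,j}\le\rho_{\max}^2$.

For an edge $ij$ and any $0\preceq H\preceq J$, we claim that

$$\overline{\operatorname{tr}}(R_{j,i}R_{i,j}H)\ge\psi(\overline{\operatorname{tr}}H).\tag{8}$$

Work in an eigenbasis of $R_{j,i}R_{i,j}$ on $\mathbf 1^\perp$, with eigenvalues $\lambda_a\in(0,1]$. Let $h_a\in[0,1]$ be the diagonal entries of $H$, and suppose that $x=\overline{\operatorname{tr}}H>0$. By Jensen's inequality,

$$\frac{\sum h_a\lambda_a}{\sum h_a}\ge\exp\frac{\sum h_a\log\lambda_a}{(k-1)x}\ge\exp\frac{\sum\log\lambda_a}{(k-1)x}\ge\rho_{\min}^{2/x}.$$

This proves (8).

If $j$ separates $i$ from $l$, then

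$$W_{i,l}=\overline{\operatorname{tr}}(R_{j,i}R_{i,j}R_{j,l}R_{l,j})\le\min(W_{i,j},W_{j,l}).$$

In particular, $W\le\rho_{\max}^2$ for all pairs of distinct nodes. If in addition $ij$ is an edge, apply (8) to $R_{j,l}R_{l,j}$ and to $J-R_{j,l}R_{l,j}$. This gives

$$\psi(W_{j,l})\le W_{i,l}\le W_{i,j}-\kappa .\tag{9}$$

Consequently, the value of $W$ on a non-adjacent pair is at least $\kappa$ below its value on every edge of the connecting path. We obtain the *spanning tree property*: on the nodes of any subtree of $T^*$, weights within $\kappa/3$ of $W$ have that subtree as their unique maximum spanning tree.

### D.3 Proof of Lemma 5

The constants in $O(\epsilon)$ depend only on $\rho_{\min},\rho_{\max}$ and $q_{\max}$. Write $x^*=x$ if $x$ is internal, and let $x^*$ be the parent of $x$ if $x$ is a leaf.

**Step 1 finds the noise at internal nodes.** Let $j$ be internal. All its neighbors are vertices of $H_j$, and every vertex $l$ of $H_j$ has $W_{j,l}\ge w_0/2$.

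Call an edge of $H_j$ *crossing* if $j$ separates its ends in $T^*$. By (9), each vertex of $H_j$ is joined to every neighbor of $j$ that lies in a different branch at $j$. So the crossing edges connect $H_j$. Conversely, every connected spanning subgraph contains a crossing edge.

By (2), all crossing edges have weight within $2\epsilon/w_1$ of $t_j$. Hence $|s_j-t_j|\le2\epsilon/w_1$. For leaves we use only $s_j\in[t_*,1]$.

We record three consequences. First, whenever $j$ separates $i$ from $l$,

$$|\hat\Delta_{i,j,l}-s_j\hat W_{i,l}|\le2\epsilon+4\epsilon/w_1\le\eta.\tag{10}$$

In particular, every parent screens its leaves.

Second, suppose that $p$ screens $j$ and that $j$ separates $p$ from $l$. Then $|s_p\hat W_{j,l}-s_j\hat W_{p,l}|\le2\eta$ by (10), so

$$|V_{j,l}-V_{p,l}|\le2\eta/t_*^3.\tag{11}$$

Third, $V_{x,l}=(t_l/s_l)W_{x,l}+O(\epsilon)$ for internal $x$. Let $x\ne y$ be internal, and let $l$ be a neighbor of $x$ that is not on the path to $y$. Then (9) gives

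$$V_{x,l}\ge V_{y,l}+t_*\kappa-O(\epsilon).\tag{12}$$

**Step 2 keeps all internal nodes active.** Suppose that $j$ is the first internal node to be deactivated, and that $(j,p)$ is the chosen pair. If $p$ were a leaf of $j$, then (11) would make them twins. So $p^*\ne j$.

Choose a neighbor $l$ of $j$ that is not on the path to $p^*$. By (11) and (12),

$$V_{p,l}\ge V_{j,l}-O(\epsilon)\ge V_{p^*,l}+t_*\kappa-O(\epsilon).$$

So $p\ne p^*$, and these two nodes are not twins. The parent $p^*$ is still active and screens $p$, so the pair $(p,p^*)$ was also eligible. Applying (12) to the neighbor $p$ of $p^*$ gives $V_{p^*,p}>V_{j,p}$. This contradicts the choice of $(j,p)$.

**Step 3 is correct.** When pruning stops, every active leaf is a twin of its parent. So $V_{x,l}=V_{x^*,l}+O(\epsilon)$ for active $x$ and $l\notin\{x,x^*\}$.

Let $x$ and $y$ be active, with $x^*\ne y^*$. Applying the last relation twice gives

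$$V_{x,y}=W_{x^*,y^*}+O(\epsilon).\tag{13}$$

Moreover, for every $l\ne x$ with $l^*=x^*$,

$$V_{x,l}\ge V_{y,l}+t_*\kappa-O(\epsilon).\tag{14}$$

If $l$ is a leaf, this follows from (12) after replacing $x,y$ by $x^*,y^*$. Otherwise $l=x^*$ and $x$ is a leaf. Then (12) gives $V_{x,x^*}\ge V_{x,y^*}+t_*\kappa-O(\epsilon)$, and (13) gives $V_{x,y^*}=V_{y,x^*}+O(\epsilon)$. This proves (14).

These nodes $x$ and $y$ are not twins. If both are internal, this follows from (12). If one of them, say $x$, is a leaf, it follows from (14) with $l=x^*$. The components of the twin graph are therefore exactly the sets $\{x\text{ active}:x^*=v\}$, one for each internal node $v$.

By (13) and the spanning tree property, the representatives are connected in the same way as the internal nodes of $T^*$. By (14), every other node $l$ is attached to the representative of $l^*$. The output is thus $T^*$ with each internal node exchanged with its representative. This tree belongs to $\mathcal T_{T^*}$. ∎

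### D.4 Proof of Lemma 6

If $x$ is the parent, it separates $y$ from $z$. By (1), the residual vanishes at $s=t_x$.

Now let $x$ be a leaf with parent $p$, and put $H_s=t_xR_{p,x}R_{x,p}-sJ$. With the convention $R_{p,p}=J$, equation (1) gives

$$R'_{y,x}R'_{x,z}-sR'_{y,z}=\sqrt{t_yt_z}\;R_{y,p}H_sR_{p,z}.$$

The matrices $R_{p,x}R_{x,p}$ and $R_{x,p}R_{p,x}$ have the same spectrum, so $\min_{s\in[t_*,1]}\|H_s\|^2=g_x$. If $g_x=0$, then $\mathcal E_x=0$.

Otherwise, take $y=p$ and let $z\ne x$ be another neighbor of $p$. For $s\in[t_*,1]$ we have $0\preceq H_s^2\preceq J$ and $\overline{\operatorname{tr}}H_s^2\ge\tau^2$. By (8), the squared residual is

$$t_pt_z\,\overline{\operatorname{tr}}(R_{p,z}R_{z,p}H_s^2)\ge t_*^2\psi(\tau^2).\qquad∎$$

## Appendix E. Proof of Theorem 1

Task $m$ uses $O(n^3)$ traces of length at most $m$. Apply Lemma 4 to each of them on the same data, with a small constant $\epsilon$ and with $\ell$ a large constant multiple of $L$. Since $N_2=O(N_3)$ and $N_3=O(N_4)$, this takes $O(N_m)$ samples. By a union bound, all estimates are accurate with probability at least $1-\delta$.

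For Task 2, return the maximum spanning tree for the weights $\hat W_{i,j}/(t_it_j)$. It equals $T^*$ by the spanning tree property.

For Task 3, apply Lemma 5. Any tree in $\mathcal T_{T^*}$ determines the whole class and its leaf clusters.

For Task 4, also estimate each $\mathcal E_x$ within $4\epsilon$ using (3), and compare it with $t_*^2\psi(\tau^2)/2$. By Lemma 6, the nodes below this threshold are exactly those that serve as the parent of their cluster in some tree of $\mathcal T^{sub}_{T^*}$. They determine that class. ∎

## Appendix F. Proofs of Theorems 2 and 3

**Family of distributions.** Take an $m$-matched pair from Lemma 2 for Theorem 2, or from Lemma 3 for Theorem 3. Widen the bounds in Assumption 2, if necessary, so that they allow $S_{1/4}$.

Build a random model from a noise-free hub and $r=\lfloor(n-2)/4\rfloor$ disjoint parts. Independently for each part, do the following.

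1. Choose one model of the pair by a fair bit.
2. Relabel the support of each of its nodes by an independent uniform permutation, applied to both the clean and the noisy variable.
3. Join its node $0$ to the hub through $S_{1/4}$.

Attach the remaining nodes to the hub as noise-free leaves. For Task 4, use the channel $B$ of Appendix B.3 on these edges. In the other cases use $S_{1/4}$.

All these models are admissible. For Tasks 2 and 3, and for Theorem 3, the leaf clusters reveal all $r$ bits, so recovering $\mathcal T_{T^*}$ recovers the bits. For Task 4, all the trees belong to one class $\mathcal T_{T^*}$, and every leaf has $g_x\ge\tau^2$. Hence $\mathcal T^{sub}_{T^*}=\{T^*\}$, which again reveals the bits.

**The error in one part.** After random relabeling, the $N$ samples of a part are uniform among all arrays with their pattern. The Bayes error for its bit, given only these samples, is therefore $\omega_N/2$. Let $f(y)$ be this error conditional on the samples $y\in[k]^N$ at its node $0$. Then $0\le f\le1$ and $\mathbb Ef=\omega_N/2$ for uniform $y$.

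Condition on the samples $x\in[k]^N$ at the hub. The parts, together with their bits, are then independent, and the extra leaves carry no information about them. Given $y$, the bit and the other samples of a part are independent of $x$. So each bit has conditional Bayes error $\mathsf Sf(x)$, where $\mathsf S=S_{1/4}^{\otimes N}$. Any algorithm therefore recovers all the bits with probability at most

$$\mathbb E\,\big(1-\mathsf Sf(x)\big)^r.\tag{15}$$

**The error for typical hub samples.** Reverse hypercontractivity [16, Corollary 1.11] states that

$$\|S_\alpha^{\otimes N}f\|_q\ge\|f\|_p$$

for positive $f$, $q<p<1$ and $0<\alpha\le(1-p)/(1-q)$. Here $\|f\|_p=(\mathbb Ef^p)^{1/p}$ under the uniform measure. The inequality extends to nonnegative $f$ by continuity. With $p=1/2$ and $q=-1$, it gives

$$\big(\mathbb E[1/\mathsf Sf]\big)^{-1}\ge\big(\mathbb E\sqrt f\big)^2\ge(\mathbb Ef)^2=\omega_N^2/4 .$$

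By Markov's inequality, $\mathsf Sf(x)\ge\omega_N^2/8$ with probability at least $1/2$. By (15), an algorithm with failure probability at most $\delta$ on every model must satisfy

$$\delta\ge\tfrac12\big(1-e^{-r\omega_N^2/8}\big).$$

Since $1-2\delta\ge e^{-4\delta}$ for $\delta\le1/4$, we get $\omega_N^2\le32\delta/r$. For large $n$ we have $r\ge n/8$, and Lemma 1 yields

$$2C\big(1+\min\{N,\,N^m/k^{m-1}\}\big)\ge L-\log256 .$$

For $n\ge n_0$, both $N$ and $N^m/k^{m-1}$ are therefore $\Omega(L)$. Hence

$$N=\Omega\big(k^{1-1/m}L^{1/m}+L\big)=\Omega(N_m).\qquad∎$$
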